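# Spectral density of graphon random graphs: identifiability properties and application in model fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random graph model can be fitted by matching its spectral density to that of an observed network. The known consistency theorems assume that different parameters have different limiting densities. We study this assumption for arbitrary measurable graphons. For edge probabilities of order $c/n$, the limit depends only on the fractional isomorphism class of the graphon. We prove that two graphons in different classes have different limiting adjacency spectra for all but finitely many $c$. For the adjacency matrix plus a transcendental multiple of the degree matrix, no $c\le 1$ is exceptional. At finite size, the mean spectrum separates any two graphons that generate different random graphs, unless the size and the sparsity lie on an algebraic curve depending on the pair. For diverging sublinear degrees, we characterize all possible limits up to free convolution with a wide semicircle law. In that regime the assumption fails, among bounded kernels, at every irregular graphon that is monotone or sufficiently diluted by noise. When the sparsity is known, we obtain a fitting procedure based on random edge deletion that is consistent over all graphons, up to fractional isomorphism.

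*Keywords:* random graphs, spectral density, graphons, identifiability, model fitting.

## 1. Introduction

Biological and social networks rarely treat their vertices alike. A common way to describe this heterogeneity is to give each vertex a hidden type and to connect two vertices with a probability that depends on their types. The function giving this probability is called a graphon. Block models, expected-degree models and latent position models are all of this form [8, 18].

Each family usually comes with its own estimator. Takahashi et al. [24] proposed a single procedure for all models: choose the parameter whose eigenvalue distribution is closest to the observed one. De Siqueira Santos, Fujita and Matias [22] proved that an $\ell_1$ version is consistent. Their main hypothesis is that the map from the parameter to the limiting spectral density is injective.

That hypothesis has to be verified model by model, which is the kind of work a generic procedure should avoid. There is also a reason to doubt it. Sparse random graphs look locally like trees, and almost every large tree shares its spectrum with another tree [23].

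In this work, we study injectivity without assuming block structure, smoothness, finite rank or connectivity. Let the edge probabilities be $\rho$ times the graphon. Two graphons are *fractionally isomorphic* if every tree has the same density in both. When $\rho=c/n$, such graphons have the same local limit, so no limiting spectral density can separate them. We prove the following.

1. Any two graphons that are not fractionally isomorphic have different limiting adjacency spectra, for all $c$ outside a finite set depending on the pair (Theorem 1(a)).
2. Any two graphons that generate different random graphs have different mean adjacency spectra, for all $(n,\rho)$ outside an algebraic curve depending on the pair (Theorem 1(b)).
3. If a transcendental multiple of the degree matrix is added to the adjacency matrix and $c\le1$, one limiting density determines the fractional isomorphism class among all graphons (Theorem 2).
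4. When $1/n\ll\rho\ll1$, one inequality between two moments describes all possible limits, up to free convolution with a wide semicircle law. Irregular graphons are then not identifiable among bounded kernels if they are sufficiently diluted by Erdős–Rényi noise, or if they are monotone (Theorems 3 and 4).

The first three results rest on one construction. After suitable numbers of leaves are attached to any connected graph, a single eigenvalue identifies it among the connected graphs of its size.

Section 2 fixes the notation, and Section 3 reviews the spectral densities of graphon models. Section 4 describes the fitting procedures. We prove the positive results in Section 5, the negative ones in Section 6, and consistency in Section 7. Sections 8 and 9 contain the discussion and the conclusions.

## 2. Notation and definitions

A graph $G$ has $v(G)$ vertices, $e(G)$ edges and $\operatorname{aut}G$ automorphisms. We write $\mathbf A$ for its adjacency matrix and $\mathbf D$ for its diagonal matrix of degrees. The eigenvalues of $G$ are those of $\mathbf A$.

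For $\tau\in\mathbb R$, let $\mu^G_\tau$ be the empirical spectral distribution (ESD) of $\mathbf A+\tau\mathbf D$, without scaling. For $\tau\neq0$, this matrix is the Bethe Hessian of [20], up to an affine transformation. As in [22], "spectral density" refers to a distribution, which may have atoms. We compare distributions through their cumulative distribution functions:
$$\ell(\mu,\mu')=\int\big|\mu((-\infty,x])-\mu'((-\infty,x])\big|\,dx .$$
Weak convergence with bounded second moments implies convergence for $\ell$.

A *kernel* is a bounded symmetric measurable function $W:[0,1]^2\to\mathbb R$. It is a *graphon* if $0\le W\le1$. Its degree function is $d_W(x)=\int W(x,y)\,dy$. The kernel is *regular* if $d_W$ is almost everywhere constant, and *irregular* otherwise. The density of a graph $F$ is
$$t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\prod_i dx_i .$$

The random graph $\mathcal G(n,\rho,W)$ has independent uniform types $X_1,\dots,X_n\in[0,1]$. Given the types, each edge $ij$ is present independently with probability $\rho W(X_i,X_j)$.

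Two graphons are *weakly isomorphic* if all connected graphs have the same density in both. Equivalently, they generate the same random graphs [18]. Two kernels are *fractionally isomorphic* if all trees have the same density in both [13]. For graphons this is equivalent to equality of the associated branching processes [15]. Stars are trees, so it implies equality of the distributions of the degree functions.

Finally, $\mathbb N=\{1,2,\dots\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$.

## 3. Graphon models' spectral density

We first recall how the spectral density is computed from the model, and then what is known in the opposite direction.

### 3.1 Finite size

Let $N_F$ be the counting measure of the nonzero eigenvalues of $F$. Define the finitely supported signed measure
$$\nu_F=\sum_{E'\subseteq E(F)}(-1)^{e(F)-|E'|}N_{(V(F),E')} .$$
By inclusion–exclusion, $\nu_F(x^j)$ counts the closed walks of length $j\ge1$ that use every edge of $F$. Hence, in $\mathcal G(n,\rho,W)$,
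$$\mathbb E\operatorname{tr}\mathbf A^j=\sum_F\frac{(n)_{v(F)}\,\rho^{e(F)}}{\operatorname{aut}F}\,\nu_F(x^j)\,t(F,W),\tag{1}$$
where $F$ runs over connected graphs with $1\le e(F)\le j$. After division by $n$, these are the moments of the mean ESD. This is the object that [22, 24] approximate by Monte Carlo, up to scaling and smoothing.

### 3.2 Bounded degrees

The limit for $\rho=c/n$ is studied in [3, 5, 9]. We recall the argument in the form we need.

The trace of $(\mathbf A+\tau\mathbf D)^j$ is a linear combination of counts of connected subgraphs with at most $j$ edges. Subgraphs containing a cycle have expected count $O((1+c)^j)$. Vertex-disjoint copies are independent, so every count has variance $O(n(1+c)^{2j})$. Thus, uniformly in $c\le n$,
$$\tfrac1n\operatorname{tr}(\mathbf A+\tau\mathbf D)^j=m_j(c,W,\tau)+O_P\big((1+c)^jn^{-1/2}\big),\tag{2}$$
where $m_j$ is a finite linear combination of tree densities. In particular,
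$$m_j(c,W,0)=\sum_{T\text{ tree}}\frac{c^{e(T)}}{\operatorname{aut}T}\,\nu_T(x^j)\,t(T,W).\tag{3}$$

Since $-\mathbf D\preceq\mathbf A\preceq\mathbf D$, for even $j$ the trace in (2) is at most $2(1+|\tau|)^j\operatorname{tr}\mathbf D^j$. For fixed $c$ this gives $m_j\le(Cj)^j$, so Carleman's condition holds. The moments therefore define a law $\mu_{c,W,\tau}$, and
$$\mathbb E\,\ell\big(\mu_\tau^{\mathcal G(n,c/n,W)},\mu_{c,W,\tau}\big)\to0.\tag{4}$$
This law depends only on the tree densities of $W$, and does so continuously for $\ell$.

If $c\le1$, the graph can be coupled as a subgraph of the Erdős–Rényi graph with parameter $1/n$. All but an arbitrarily small fraction of the vertices then lie in tree components of bounded size. The limiting number of components isomorphic to $T$, per vertex, is
$$p_W(T)=\frac{c^{e(T)}}{\operatorname{aut}T}\int\prod_{ij\in E(T)}W(x_i,x_j)\prod_ie^{-c\,d_W(x_i)}\,dx_i .\tag{5}$$
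Consequently,
$$\mu_{c,W,\tau}=\sum_Tv(T)\,p_W(T)\,\mu^T_\tau,\qquad c^{e(T)}t(T,W)=\sum_{T'}p_W(T')\operatorname{inj}(T,T'),\tag{6}$$
where $\operatorname{inj}$ counts embeddings. For the second identity, count embeddings component by component. The number of embeddings through a given vertex has bounded second moment, so the remaining vertices are negligible.

### 3.3 Diverging degrees

For a kernel $K$, let $M_j(K)$ be the sum of $t(T,K)$ over rooted plane trees with $j$ edges, and put
$$S_K(z)=\sum_{j\ge0}M_j(K)z^{-2j-1}.$$
For large $|z|$ we have $S_K=\int s_x\,dx$, where $s$ is the unique solution with $\sup_x|s_x|\le2/|z|$ of the quadratic vector equation
$$\frac1{s_x}=z-\int K(x,y)s_y\,dy.\tag{7}$$
This follows by contraction and iteration, and does not require $K\ge0$.

If $W\ge0$, then $S_W(z)=\int(z-x)^{-1}\sigma_W(dx)$ for a symmetric compactly supported law $\sigma_W$. When $\rho\to0$ and $n\rho\to\infty$, this is the limiting ESD of $\mathbf A/\sqrt{n\rho}$; see [1, 26]. Centering is immaterial, since it changes the matrix by $O(\sqrt\rho)$ in normalized Hilbert–Schmidt norm.

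### 3.4 The inverse problem

Allman, Matias and Rhodes [2] study identifiability of block models from the full law of the graph. Bickel, Chen and Levina [7] estimate parameters from subgraph counts. Hayase [14] studies identifiability from the limiting spectrum in compound Wishart and signal-plus-noise models. Backhausz, Kuehn and van der Niet [4] construct graphons whose integral operators are isospectral, which concerns outliers rather than the ESD.

For individual graphs, Koval and Kwan [16] construct exponentially many that are determined by their spectrum. Van de Berg and Van Werde [25] examine this question for sparse random graphs. Salez [21] relates the atoms of limiting spectra to finite subtrees. We know of no published result on the injectivity of the limiting ESD over general graphons.

## 4. Fitting a model

Let $\{W_\theta;\theta\in\Theta\}$ be a family of graphons. We observe $\mathcal G=\mathcal G(n,\rho_n,W_{\theta^\star})$, where $\rho_n$ is known, and put $c_n=n\rho_n$. We estimate $\theta^\star$ by minimizing a contrast. For constant $c_n=c$, the contrast of [22] based on cumulative distributions is
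$$D_0(\theta)=\ell\big(\mu_0^{\mathcal G},\mu_{c,W_\theta,0}\big).$$

Suppose that $c_n\ge1$. For $0<c\le1$, obtain $\mathcal G^c$ by keeping each edge independently with probability $c/c_n$. This graph is distributed as $\mathcal G(n,c/n,W_{\theta^\star})$. We may use one level of deletion with a fixed transcendental $\tau$, or all levels with the adjacency matrix:
$$D_1(\theta)=\ell\big(\mu_\tau^{\mathcal G^1},\mu_{1,W_\theta,\tau}\big),\qquad D_2(\theta)=\int_0^1\ell\big(\mu_0^{\mathcal G^c},\mu_{c,W_\theta,0}\big)\,dc .$$

For slowly diverging degrees, we may instead use only the eigenvalues of the observed graph:
$$D_3(\theta)=\sum_{j\le J}\big|\tfrac1n\operatorname{tr}\mathbf A^j-m_j(c_n,W_\theta,0)\big| .$$
This contrast retains the terms of lower order in $c_n$ that disappear from $\sigma_W$.

## 5. Identifiability properties

Call a connected graph $F$ *rigid* if its largest eigenvalue has two properties:

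- It is not an eigenvalue of any graph with fewer edges.
- Every connected graph with $v(F)$ vertices and $e(F)$ edges that has it as an eigenvalue is isomorphic to $F$.

Call a subset of $\mathbb N$ *thick* if it has natural density one. Call $R\subseteq\mathbb N^m$ thick if, for a thick set of $k_1$, the section $\{(k_2,\dots,k_m):k\in R\}$ is thick.

We use two classical theorems.

*Hilbert's irreducibility theorem* [17, Chapter 9]. If $P\in\mathbb Q[y,x_1,\dots,x_r]$ is irreducible and has positive degree in $(x_1,\dots,x_r)$, then $P(k,x_1,\dots,x_r)$ is irreducible for a thick set of $k\in\mathbb N$.

*Müntz's theorem* [19, Theorem 15.26]. If $R\subseteq\mathbb N$ and $\sum_{k\in R}1/k=\infty$, then the monomials $y^k$, $k\in R$, span a dense subspace of the continuous functions on $[0,1]$ that vanish at $0$.

Let $H$ be a connected graph on $\{1,\dots,m\}$, with $m\ge2$. For $k\in\mathbb N^m$, let $H(k)$ be obtained by attaching $k_i$ new leaves to each vertex $i$.

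**Lemma 1.** *The set of $k$ for which $H(k)$ is rigid is thick.*

*Proof.* Let $A$ be the adjacency matrix of $H$. Eliminating the leaves by a Schur complement shows that the nonzero eigenvalues of $H(k)$ are the $2m$ roots of
$$P_k(x)=\det\big(x^2I-xA-\operatorname{diag}k\big).$$
All constants below depend only on $H$.

*Step 1: irreducibility.* We show that $P$ is irreducible in $\mathbb Q[x,k_1,\dots,k_m]$. In the variables $y_i=x^2-k_i$, it equals $\det(\operatorname{diag}y-xA)$. It has degree one in each $y_i$, so a factorization divides these variables between the two factors. The coefficient of $y_1\cdots y_m$ is $1$, so a factor containing no $y_i$ is constant.

If both factors contain some $y_i$, connectivity gives an edge $ij$ with $y_i$ and $y_j$ in different factors. The coefficient of $\prod_{l\ne i,j}y_l$ is $y_iy_j-x^2$. It would be the product of a polynomial in $(x,y_i)$ and one in $(x,y_j)$, which is impossible.

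From now on, assume that $P_k\in\mathbb Q[x]$ is irreducible, that $k_1$ exceeds a large constant, and that $k_{i+1}\ge2k_i$ for all $i$. Put $F=H(k)$.

A graph having one root of $P_k$ as an eigenvalue has all of them, and their squares sum to $2e(F)$. Such a graph has at least $e(F)$ edges. If it has exactly $e(F)$ edges, it has no further nonzero eigenvalue. It remains to consider a connected graph $F'$ with the same spectrum as $F$.

*Step 2: the shape of $F'$.* Deleting a leaf together with its neighbor lowers the rank of an adjacency matrix by exactly $2$. In particular, the rank of a tree is twice its matching number.

The graph $F'$ has rank $2m$ and consists of a spanning tree and $g=e(H)-m+1$ further edges. The spanning tree has rank at most $2m+2g$, and so has matching number at most $m+g$. In a rooted tree, all non-leaf vertices of a given depth parity can be matched to children. Hence the spanning tree has at most $2(m+g)$ non-leaf vertices, and $F'$ has at most $2m+4g$.

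Let $H'$ be the subgraph of $F'$ induced by its non-leaf vertices. Let $L$ be the set of those that carry leaves, and let $k'_i$, $i\in L$, be their numbers of leaves. The rank identity gives
$$2m=2|L|+\operatorname{rank}(H'-L).$$

By Weyl's inequality, the ordered spectrum of $F'$ is within $O(1)$ of the list formed by the numbers $\pm\sqrt{k_i'}$ and zeros. The same holds for $F$ and $k$. Since $F$ has $m$ large eigenvalues, $|L|\ge m$. Therefore $|L|=m$ and $H'-L$ has no edges. We label $L$ so that $\sqrt{k_i'}=\sqrt{k_i}+O(1)$.

The vertices outside $L$ form an independent set. Eliminating them gives
$$P_k(x)=\det\big(x^2I-xA'-\operatorname{diag}k'-B\big).\tag{8}$$
Here $A'$ is the adjacency matrix on $L$, and $B_{ij}$ counts the vertices of $H'-L$ adjacent to both $i$ and $j$.

*Step 3: $k'-k$ is bounded.* Evaluate the matrix in (8) at the root $x=\sqrt{k_i}+O(1)$. Its off-diagonal entries are $O(x)$. Since the $k_l$ are separated by factors of two, all its diagonal entries except the $i$th have modulus at least $x^2/3$. The submatrix without row and column $i$ thus has an inverse of norm $O(x^{-2})$.

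The determinant vanishes, so the Schur complement gives $x^2-k'_i=O(1)$. The same argument applied to the definition of $P_k$ gives $x^2-k_i=O(1)$. Hence
$$P_k(x)=\det\big(x^2I-xA'-\operatorname{diag}k-C\big),\qquad C=B+\operatorname{diag}(k'-k),\tag{9}$$
where $(A',C)$ belongs to a finite list depending only on $H$.

*Step 4: conclusion.* If (9) is not a polynomial identity in $(x,k)$ for a pair in the list, it confines $k$ to the zero set of a nonzero polynomial. Let $Z$ be the product of these finitely many polynomials, and assume $Z(k)\neq0$.

Then (9) is an identity. Comparing coefficients in the variables $y_i$ shows that $xA$ and $xA'+C$ have the same principal minors. Those of order one give $C_{ii}=0$. Those of order two give $(xA'_{ij}+C_{ij})^2=x^2A_{ij}^2$. Thus $C=0$ and $A'=A$.

A vertex of $H'-L$ would have two neighbors in $L$ and would produce a nonzero off-diagonal entry of $C$. So there is no such vertex. It follows that $B=0$, $k'=k$ and $F'\cong F$.

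Finally, choose $k_1,k_2,\dots$ in turn. At each step require the lower bound on $k_i$, that the partially specialized $Z$ is nonzero, and that the partially specialized $P$ is irreducible. The first two conditions exclude finitely many values. By Hilbert's theorem, the third excludes a set of density zero. ∎

The next lemma removes the leaves. For a measurable $f:[0,1]\to(0,1]$, define $t_f(F,W)$ as $t(F,W)$, with $f(x_i)\,dx_i$ in place of $dx_i$.

**Lemma 2.** *Let $U,W$ be graphons and let $f,f'$ be two such functions. If $t_f(H(k),U)=t_{f'}(H(k),W)$ for a thick set of $k$, then $t_f(H,U)=t_{f'}(H,W)$.*

*Proof.* Put $q(x)=\int U(x,y)f(y)\,dy$. Let $\eta_U$ be the image of the measure
$$\prod_{ij\in E(H)}U(x_i,x_j)\prod_if(x_i)\,dx_i$$
under $x\mapsto(q(x_1),\dots,q(x_m))$. Its mass is $t_f(H,U)$, and its moment of order $k$ is $t_f(H(k),U)$. It is carried by $(0,1]^m$, because $q(x_i)=0$ forces $U(x_i,\cdot)=0$ almost everywhere, and $i$ has a neighbor in $H$. Define $\eta_W$ in the same way.

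We claim that a finite signed measure on $[0,1]^m$ whose moments vanish on a thick set has vanishing moments on all of $\mathbb N^m$. For $m=1$ this is Müntz's theorem. In general, fix $k_1$ with a thick section and apply the induction hypothesis to the other coordinates. Then fix arbitrary $k_2,\dots,k_m$ and apply Müntz's theorem to the first coordinate.

It follows that $y_1\cdots y_m(\eta_U-\eta_W)$ annihilates all polynomials. Hence $\eta_U=\eta_W$, and their masses agree. ∎

**Theorem 1.** *Let $U$ and $W$ be graphons.*

*(a) If they are not fractionally isomorphic, then for some $j$ the polynomial $c\mapsto m_j(c,U,0)-m_j(c,W,0)$ is nonzero. In particular, $\mu_{c,U,0}\neq\mu_{c,W,0}$ for all but finitely many $c>0$.*

*(b) If they are not weakly isomorphic, there is a nonzero polynomial $Q$ such that the mean adjacency ESDs of $\mathcal G(n,\rho,U)$ and $\mathcal G(n,\rho,W)$ differ whenever $Q(n,\rho)\ne0$. In particular, for all but finitely many $\rho$, they differ for all large $n$.*

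*Proof.* We begin with (b). Suppose that for every $j$, the polynomial (1) is the same for $U$ and $W$. The polynomials $(n)_v\rho^e$ are linearly independent. So for each $(v,e)$, the measure
$$\sum_{\substack{F'\text{ connected}\\ v(F')=v,\ e(F')=e}}\frac{t(F',U)-t(F',W)}{\operatorname{aut}F'}\,\nu_{F'}\tag{10}$$
has vanishing moments of all positive orders. It has finite support and no mass at $0$, so it is zero.

Let $F$ be rigid, with $v$ vertices, $e$ edges and largest eigenvalue $\lambda$. No graph with fewer than $e$ edges has the eigenvalue $\lambda$, so $\nu_{F'}(\{\lambda\})=N_{F'}(\{\lambda\})$ for every $F'$ in (10). By rigidity and the Perron–Frobenius theorem, this number is $1$ if $F'\cong F$ and $0$ otherwise. Evaluating (10) at $\lambda$ gives $t(F,U)=t(F,W)$.

By Lemmas 1 and 2, $t(H,U)=t(H,W)$ for every connected $H$. This proves the contrapositive of (b).

For (a), suppose that the polynomials (3) agree for every $j$. Their coefficients show that (10) vanishes whenever $v=e+1$. If $H$ is a tree, so is $H(k)$. The same argument therefore gives $t(H,U)=t(H,W)$ for all trees $H$. ∎

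In this proof, varying $c$ separates trees of different sizes. For $\mathbf A+\tau\mathbf D$ this is unnecessary, because a single eigenvalue records the size of the tree.

**Theorem 2.** *Let $\tau$ be transcendental and let $0<c\le1$. Two graphons $U,W$ satisfy $\mu_{c,U,\tau}=\mu_{c,W,\tau}$ if and only if they are fractionally isomorphic.*

*Proof.* The "if" part was noted in Section 3.2.

For a tree $T$, let $\chi_T(x,s)=\det(xI-\mathbf A-s\mathbf D)$, and let $\lambda_T(s)$ be its largest root. By the Perron–Frobenius theorem, applied after adding a multiple of the identity, this root is simple for every real $s$. It is therefore real analytic in $s$. Some irreducible factor $q\in\mathbb Q[x,s]$ of $\chi_T$, monic in $x$, then satisfies $q(\lambda_T(s),s)=0$ for all $s$. Since $\tau$ is transcendental, $q(\cdot,\tau)$ is the minimal polynomial of $\lambda_T(\tau)$ over $\mathbb Q(\tau)$.

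Suppose that $\chi_{T'}(\lambda_T(\tau),\tau)=0$ for a tree $T'$ of any size. Then $q$ divides $\chi_{T'}$, so $\lambda_T(s)$ is a root of $\chi_{T'}(\cdot,s)$ for every $s$.

At $s=-1$ the matrix is minus the Laplacian, and $\lambda_T(-1)=\lambda_{T'}(-1)=0$. For $s$ near $-1$, the only root of $\chi_{T'}(\cdot,s)$ near $0$ is $\lambda_{T'}(s)$. Hence $\lambda_T=\lambda_{T'}$ near $-1$, and by analyticity on all of $\mathbb R$.

The eigenvector at $s=-1$ is constant. First-order perturbation theory gives
$$\lambda_T'(-1)=\frac{\operatorname{tr}\mathbf D}{v(T)}=2-\frac2{v(T)} .$$
Thus $v(T')=v(T)$. Taking $s=0$ shows that the two trees also have the same largest adjacency eigenvalue. If $T$ is rigid, it follows that $T'\cong T$. By (6),
$$\mu_{c,W,\tau}\big(\{\lambda_T(\tau)\}\big)=p_W(T)\quad\text{for every rigid tree }T.$$

Now let the two limiting laws be equal. Then $p_U=p_W$ on rigid trees. By (5) and Lemmas 1 and 2, with $f=e^{-cd_U}$ and $f'=e^{-cd_W}$, this equality extends to all trees with at least one edge. The second identity in (6) shows that all tree densities agree. ∎

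## 6. Loss of identifiability for diverging degrees

Call a series $S(z)=\sum_{j\ge0}M_jz^{-2j-1}$ *admissible* if its coefficients are real, $M_0=1$, and it converges for large $|z|$. Its inverse function is
$$\frac1w+M_1w+\kappa w^3+\cdots,\qquad\kappa=M_2-2M_1^2 .$$
For a kernel $K$ we have $M_1=\int d_K$ and $M_2=2\int d_K^2$. Therefore
$$\kappa=2\operatorname{Var}(d_K).\tag{11}$$

For $a\in\mathbb R$, define $S^a$ by $S^a(z+aS(z))=S(z)$. This operation adds $aw$ to the inverse function, so it shifts $M_1$ by $a$ and preserves $\kappa$. For the transform of a measure and $a\ge0$, it is free convolution with the semicircle law $\mathrm{sc}_a$ of variance $a$ [6].

Equation (7) shows that $S_{K+a}=(S_K)^a$. Also $M_j(\varepsilon K)=\varepsilon^jM_j(K)$. Hence
$$S_K=S_{K'}\quad\Longrightarrow\quad S_{a+\varepsilon K}=S_{a+\varepsilon K'}.\tag{12}$$

**Proposition 1.** *Let $S$ be admissible with $\kappa>0$. There are uniformly bounded kernels $K_b$ of rank at most five, indexed by $b\in[\sqrt\kappa/3,\sqrt\kappa/2]$, such that $S_{K_b}=S$. The atoms of the distribution of $d_{K_b}$ are exactly $M_1$ and $M_1\pm b$.*

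*Proof.* By the shift above, it suffices to treat $M_1=0$ with kernels of rank at most four. Put $u=S(z)/z=z^{-2}+\cdots$. Then $zS(z)=N(u)$ for a convergent real series $N(u)=1+\kappa u^2+O(u^3)$.

*Step 1: a linear moment problem.* We construct a bounded random vector $(\alpha,\beta)\in\mathbb R^2$ such that $\phi=(1-\alpha u-\beta u^2)^{-1}$ satisfies
$$\mathbb E\phi=N(u),\qquad\mathbb E[\beta\phi]=\frac{b^2}{1-b^2u^2}.\tag{13}$$

For a large $r$, put $h=(\kappa-b^2)/(5r^2)$ and $\beta_0=\kappa/(1-2h)$. Define
$$X=N-\frac{1-2h}{1-\beta_0u^2},\qquad Y=\frac{\kappa}{1-\beta_0u^2}-\frac{b^2}{1-b^2u^2}.$$
Then $X=2h+O(u^3)$ and $Y=5r^2h+O(u^2)$. Their coefficients of order $j\ge1$ are bounded by $C^j$, uniformly in $b$ and in large $r$.

Set $r_1=r$, $r_2=2r$ and
$$R_1=\frac{4X-Y/r^2}{3},\qquad R_2=\frac{Y/r^2-X}{3}.$$
Thus $R_1+R_2=X$ and $r_1^2R_1+r_2^2R_2=Y$. Writing $R_i=\sum_jR_{ij}u^j$, we have
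$$R_{i0}=h,\qquad\sum_{j\ge1}(j+1)|R_{ij}|r_i^{-j}=O(r^{-3}).$$
Since $h$ has order $r^{-2}$, we can fix $r$ so that both sums are less than $h$ for every $b$.

The Chebyshev functions $C_j(\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ are orthonormal for $\frac2\pi\sin^2\vartheta\,d\vartheta$ on $[0,\pi]$. They satisfy $|C_j|\le j+1$ and
$$\sum_jC_j(\vartheta)y^j=(1-2y\cos\vartheta+y^2)^{-1}.$$
So $f_i=\sum_jR_{ij}r_i^{-j}C_j$ is positive.

Let the law of $(\alpha,\beta)$ be the sum of three measures. The first is an atom of mass $1-2h$ at $(0,\beta_0)$. The other two are the images of $\frac2\pi f_i(\vartheta)\sin^2\vartheta\,d\vartheta$ under $\vartheta\mapsto(2r_i\cos\vartheta,-r_i^2)$. By orthonormality, the $i$th image has mass $h$. It contributes $R_i$ to $\mathbb E\phi$ and $-r_i^2R_i$ to $\mathbb E[\beta\phi]$. Summing the three contributions gives (13).

*Step 2: the kernel.* Take two types $+$ and $-$, each of mass $1/4$. Distribute the remaining mass $1/2$ over types $w=(\alpha,\beta)$ according to the law just constructed. Put
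$$K_b(\pm,w)=K_b(w,\pm)=2(\alpha\pm\beta/b),$$
and put $K_b=0$ elsewhere. This type space can be represented on $[0,1]$, and the kernel has rank at most four. We claim that the solution of (7) is
$$s_\pm=S\,(1\pm bu),\qquad s_w=\phi/z .$$

At a type $w$, the integral in (7) equals $S(\alpha+\beta u)=z(\alpha u+\beta u^2)=z-1/s_w$, as required.

For the types $\pm$, take expectations in $(1-\alpha u-\beta u^2)\phi=1$. With (13), this gives $u\,\mathbb E[\alpha\phi]=N-(1-b^2u^2)^{-1}$. The integral in (7) is therefore
$$\frac1z\mathbb E\big[(\alpha\pm\beta/b)\phi\big]=\frac1{zu}\Big(N-\frac1{1\pm bu}\Big)=z-\frac1{s_\pm}.$$
Moreover, $zs\to1$ uniformly as $z\to\infty$, so the claim follows from uniqueness. Hence $S_{K_b}=\frac12S+\frac12N/z=S$.

Finally, (13) gives $\mathbb E\alpha=0$ and $\mathbb E\beta=b^2$. The types $\pm$ thus have degrees $\pm b$. A type $w$ has degree $\alpha$, whose only atom is $0$. ∎

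**Theorem 3.** *(a) Let $\mu$ be a symmetric compactly supported probability measure, other than a semicircle law or $\delta_0$. Then $\mu\boxplus\mathrm{sc}_a=\sigma_W$ for some $a\ge0$ and some nonnegative kernel $W$ if and only if*
$$\int x^4\,d\mu>2\Big(\int x^2\,d\mu\Big)^2 .$$
*In that case every large $a$ works, with $W$ of rank at most five.*

*(b) A regular graphon shares its limit $\sigma$ only with fractionally isomorphic graphons. If $W$ is an irregular graphon, then for all small $\varepsilon>0$ the graphon $\frac12+\varepsilon W$ shares its limit with uncountably many graphons whose degree distributions are pairwise different.*

*(c) Let $W$ be an irregular graphon and let $0<\delta<1$. Let $U$ be any graphon with $\int d_U=\int d_W$ and $\operatorname{Var}(d_U)\le\operatorname{Var}(d_W)$. For all small $\varepsilon>0$, the graphon $\frac12+\varepsilon W$ shares its limit with a graphon whose restriction to $[0,1-\delta]^2$ is a copy of $\frac12+\varepsilon U$.*

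*Proof.* If $\kappa=0$, then by (11) the kernel is regular, say of degree $d$. Its tree densities are $d^{e(T)}$ and its limit is $\mathrm{sc}_d$. Together with (11) and the invertibility of $S\mapsto S^a$, this proves the necessity in (a) and the first assertion of (b).

For the sufficiency in (a), apply Proposition 1 to the transform of $\mu$. Take $W=K_b+a$ with $a\ge\|K_b\|_\infty$. This is a constant plus a kernel of rank at most four.

For the rest of (b), apply the proposition to $S_W$. For small $\varepsilon$, all the kernels $\frac12+\varepsilon K_b$ are graphons, and (12) applies.

For (c), put $d=\int d_W$, $W_0=W-d$ and $U_0=U-d$. The series
$$S=\delta^{-1}\big(S_{W_0}-(1-\delta)S_{(1-\delta)U_0}\big)$$
is admissible. It has $M_1=0$ and
$$\kappa=2\delta^{-1}\big(\operatorname{Var}(d_W)-(1-\delta)^3\operatorname{Var}(d_U)\big)>0 .$$
So $S=S_{K'}$ for some kernel $K'$. Let $K$ be a copy of $U_0$ on $[0,1-\delta]^2$, a copy of $K'/\delta$ on $(1-\delta,1]^2$, and zero elsewhere. Equation (7) splits over the two blocks and gives
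$$S_K=(1-\delta)S_{(1-\delta)U_0}+\delta S_{K'}=S_{W_0}.$$
By (12), the graphon $\frac12+\varepsilon(K+d)$ has the required properties. ∎

For monotone graphons no dilution is needed. This class includes expected-degree and threshold models. We use the monotone column permanent theorem of Brändén, Haglund, Visontai and Wagner [10]: *if the columns of a real square matrix $B$ are nonincreasing and $\mathbf J$ is the matrix of ones, then $\operatorname{per}(y\mathbf J+B)$ has only real roots.* The argument is a weighted analogue of rook equivalence [12], combined with Godsil's expansion of the matching polynomial [11].

**Theorem 4.** *Let $W$ be a graphon that is nondecreasing in each variable. There is a measurable $\psi:[0,\frac12]\to[0,1]$ such that $\sigma_W=\sigma_{W'}$, where*
$$W'(x,y)=W'(y,x)=2\psi(x)\quad\text{for }x\le\tfrac12<y,$$
*and $W'=0$ elsewhere. If $W$ is irregular, then $W$ and $W'$ are not fractionally isomorphic.*

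*Proof.* Let $B=(W(i/n,j/n))_{i,j\le n}$. The quoted theorem, applied to $-B$, gives
$$\operatorname{per}(y\mathbf J-B)=n!\prod_i(y-b_i)$$
with real $b_i$. These roots lie in $[0,1]$, since for $y$ outside that interval all entries have the same strict sign.

Let $B'$ be the matrix whose $i$th row is constant and equal to $b_i$. Then $\operatorname{per}(y\mathbf J-B')$ is the same polynomial. Regard $B$ and $B'$ as edge weights on the complete bipartite graph, and let $r_j$ be the total weight of the matchings with $j$ edges. Since
$$\operatorname{per}(y\mathbf J-B)=\sum_j(-1)^j(n-j)!\,r_j(B)\,y^{n-j},$$
the two weighted graphs have the same matching polynomial $\chi_\Gamma(z)=\sum_j(-1)^jr_jz^{v(\Gamma)-2j}$.

For a graph $\Gamma$ with edge weights $w_{uv}$, the ratios $s_u^\Gamma=\chi_{\Gamma-u}/\chi_\Gamma$ satisfy
$$\frac{\chi_\Gamma'}{\chi_\Gamma}=\sum_us^\Gamma_u,\qquad\frac1{s_u^\Gamma}=z-\sum_vw_{uv}\,s_v^{\Gamma-u}.$$
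By iteration, the coefficient of $z^{-2j-1}$ in $\chi_\Gamma'/\chi_\Gamma$ is a weighted count of homomorphisms to $\Gamma$. They start from rooted plane trees with $j$ edges and are injective along every path from the root. Dropping the last restriction changes the count by $O(n^j)$.

Divide by $2n^{j+1}$. For $B$ the result tends to $M_j(W)$, because a monotone function is continuous almost everywhere. For $B'$, pass to a subsequence along which the empirical distribution of the $b_i$ converges. Let $\psi(x)$ be the quantile of order $2x$ of its limit. The result then tends to $M_j(W')$. Hence $\sigma_W=\sigma_{W'}$.

Let $d=\int d_W=\int d_{W'}$. The densities of double stars determine the distribution of $(d_W(x),d_W(y))$ under $W(x,y)\,dx\,dy$. For $W'$, one of these two degrees always equals $d$. If $W$ is irregular, then $\{d_W>d\}$ is a final interval of positive length. By monotonicity, $W$ has positive integral over the square of this interval. So some double star has different densities in $W$ and $W'$. ∎

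## 7. Convergence properties

We return to the setting of Section 4. Let $\Theta^\star$ be the set of $\theta$ for which $W_\theta$ is fractionally isomorphic to $W_{\theta^\star}$. The theorems of [22] assume a bounded limiting spectrum, which fails for bounded mean degree, so we argue directly.

**Theorem 5.** *(a) Let $\Theta$ be a compact metric space, and let $\theta\mapsto t(T,W_\theta)$ be continuous for every tree $T$. Suppose that $c_n\ge1$. If $\hat\theta_n$ minimizes $D_1$ or $D_2$, its distance to $\Theta^\star$ tends to zero in probability.*

*(b) Let $\Theta$ be finite and $c_n=c$. For all $c$ outside a finite set depending only on the family, a minimizer of $D_0$ lies in $\Theta^\star$ with probability tending to one.*

*(c) Let $\Theta$ be finite, $c_n\to\infty$ and $c_n=n^{o(1)}$. If the fixed integer $J$ is large enough, depending only on the family, a minimizer of $D_3$ lies in $\Theta^\star$ with probability tending to one.*

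*Proof.* Each contrast $D$ is a pseudodistance between a statistic and its prediction under $\theta$. Let $\Delta(\theta)$ be the same pseudodistance between the predictions under $\theta$ and $\theta^\star$. By the triangle inequality,
$$\Delta(\hat\theta_n)\le D(\hat\theta_n)+D(\theta^\star)\le2D(\theta^\star).$$
The right side tends to zero in probability. For $D_0$ and $D_1$ this is (4), and for $D_3$ it is (2). For $D_2$ it follows from (4) by dominated convergence, because the expected second moments are at most $1$.

In (a), the function $\Delta$ is continuous by Section 3.2. It vanishes exactly on $\Theta^\star$, by Theorem 2 for $D_1$ and by Theorem 1(a) for $D_2$. Compactness finishes the proof.

In (b) and (c), Theorem 1(a) gives a nonzero polynomial for each of the finitely many pairs of parameters in different classes. In (b), exclude the roots of these polynomials. In (c), take $J$ at least as large as all the corresponding indices $j$, and note that a nonzero polynomial is bounded away from zero at infinity. In both cases $\Delta$ is bounded away from zero outside $\Theta^\star$ for large $n$. ∎

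The space of all graphons is compact in the cut metric, and tree densities are continuous on it [18]. So part (a) applies with no parametric assumption.

## 8. Discussion

Table 1 collects the results.

**Table 1.** Information in the spectral density of a graphon model.

| Regime | Matrix | Information | Restriction |
|---|---|---|---|
| Finite $n$, mean ESD | $\mathbf A$ | Separates weak isomorphism classes | $(n,\rho)$ off a curve depending on the pair |
| $\rho=c/n$, limit | $\mathbf A$ | Separates fractional isomorphism classes | $c$ off a finite set depending on the pair |
| $\rho=c/n$, limit | $\mathbf A+\tau\mathbf D$ | Determines the fractional isomorphism class | $c\le1$, $\tau$ transcendental |
| $1/n\ll\rho\ll1$, limit | $\mathbf A/\sqrt{n\rho}$ | Determines the mean and variance of $d_W$, but not always its distribution | Counterexamples for diluted or monotone graphons |

A denser graph can thus have a less informative limiting spectrum. Taking $U$ constant in Theorem 3(c) shows how much can be lost. Any sufficiently diluted irregular model has the same limit as a model that is Erdős–Rényi outside a fraction $\delta$ of the vertices. For slowly diverging degrees, Theorem 5(c) shows that the eigenvalues of a single graph still distinguish the two. The information sits in the terms that the limit discards.

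The main question we leave open is whether the exceptional set in Theorem 1(a) is always empty. We do not prove that the adjacency spectrum at one fixed $c$ determines a class among all graphons. Nor do we prove Theorem 2 in the presence of a giant component. For diverging degrees, we do not decide identifiability for an irregular graphon that is neither monotone nor diluted. Our counterexamples concern the ESD only, and may have different outlying eigenvalues.

The results are also qualitative. They give no rate of convergence and no bound on $J$. Deleting edges discards data, and tree densities can be estimated directly by counting [7]. Theorem 5 establishes the validity of spectral fitting, and makes no claim about its efficiency.

## 9. Conclusions

We examined the injectivity hypothesis behind spectral model fitting for arbitrary graphons. For edge probabilities of order $c/n$, the limiting adjacency spectrum separates any two fractional isomorphism classes for all but finitely many $c$. After a transcendental diagonal deformation, it separates all classes at every $c\le1$. For diverging degrees, the hypothesis fails for broad families of models. When the sparsity is known, deleting edges at random restores it and gives one spectral procedure that is consistent for all graphons, up to fractional isomorphism.
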